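# The Approximation Threshold of Selling Data via Costly Signaling

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the sale of heterogeneous data in the costly signaling model of Chen, Li and Xu (ICML 2022). A seller gives some features to a machine learner for free, observes the resulting accuracy, and prices the other features. Chen, Li and Xu proved that sharing nothing is a $\frac1k$-approximation when the learner has $k$ private types, and that ratio $\frac{e}{e+1}+o(1)$ is NP-hard. They asked whether a better algorithm exists. We close this gap. For every type distribution $\varphi$, the approximation threshold is exactly $1/\Gamma(\varphi)$, where $\Gamma(\varphi)$ is the sum of the hazard rates of $\varphi$. In particular, ratio $\frac1k+\epsilon$ is NP-hard for every $k\ge2$, and for unbounded $k$ the problem is hard to approximate within a polynomial factor. We then consider $M$ features with qualities in $\{0,\dots,C\}$. We show that 1) with a limit on the number of shared features, the same threshold holds even for $C=1$; and 2) without such a limit, there is a deterministic $\Omega(1/(C\log M))$-approximation for any number of types, and its exponent of $C$ is optimal.

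## 1. Introduction

A buyer of training data usually cannot tell what the data are worth until he has trained a model on them. A free trial gives him this information, but he keeps whatever he has tried. Chen et al. (2022) modeled this tradeoff as *pricing via costly signaling*. A seller (she) and a machine learner (he) start with a common prior on the quality of the data and interact in two steps:

- *Sharing.* The seller hands over a subset of her features. The learner trains on it, and both parties see the accuracy.
- *Pricing.* The seller posts a price for the other features, depending on that accuracy. The learner accepts or declines according to his private type.

The seller's problem is to choose the subset. Chen et al. (2022) proved that it is NP-hard to approximate the optimal revenue within $\frac{e}{e+1}+o(1)\approx0.731$. They also proved that the empty subset earns a $\frac1k$ fraction of the optimum when there are $k$ types. To our knowledge these are the best known bounds. They differ already for $k=2$, and they leave room for a constant-factor algorithm for all $k$. The first open question of that paper asks for a better algorithm.

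**Challenges.** To show that the empty subset cannot be beaten, one needs instances in which *every* affordable trial is almost useless. The existing reduction is from maximum coverage, where a greedy choice always achieves a constant fraction of the optimal coverage. Moreover, the price may be an arbitrary function of the accuracy. It is therefore not enough to defeat one way of reading the signal: the whole distribution of the signal must be nearly independent of the value of the data.

**Results and Techniques.** Let $\varphi$ be the distribution of the types $1,\dots,k$, and define

$$Q_b=\sum_{b'\ge b}\varphi(b'),\qquad \Gamma(\varphi)=\sum_{b=1}^k\frac{\varphi(b)}{Q_b}\le k. \tag{1}$$

Our main result is that, for every $\varphi$ with at least two types, ratio $1/\Gamma(\varphi)+\epsilon$ is NP-hard (Theorem 3.1), while sharing nothing achieves $1/\Gamma(\varphi)$ (Proposition 3.4). The following table compares the bounds.

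| Setting | Chen et al. (2022) | This paper |
|---|---|---|
| Two types | between $\frac12$ and $\frac e{e+1}$ | exactly $\frac12$ |
| $k$ types | between $\frac1k$ and $\frac e{e+1}$ | exactly $\frac1k$ |
| A given distribution $\varphi$ | at least $\frac1k$ | exactly $1/\Gamma(\varphi)$ |
| Unbounded $k$, input length $L$ | $\frac e{e+1}+o(1)$ is hard | $L^{-\gamma}$ is hard for some $\gamma>0$ |

The reduction hides the value of the data inside the feature qualities. A subset that encodes a solution of an NP-hard problem reveals this value exactly and costs nothing. If there is no solution, each subset either gives away all the value or reveals almost nothing. This argument uses neither the PCP theorem nor the cardinality constraint on which the earlier hardness proof relies.

We next ask whether the problem is easier when each feature has small quality. Under a cardinality constraint it is not: the threshold is unchanged for 0/1 qualities (Theorem 4.1). Without the constraint, the seller can do much better by *withholding* a random subset and sharing everything else. For $M$ features with qualities at most $C$, this yields an $\Omega(1/(C\log M))$-approximation that does not depend on $k$ (Theorem 4.2). The exponent of $C$ cannot be improved (Proposition 4.3).

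**Related Works.** The closest work is Chen et al. (2022), whose model we use. We also borrow their device of one dominant feature that the seller cannot afford to share. Free samples of data have been studied in other models by Drakopoulos & Makhdoumi (2023) and, with competing sellers, by Ananthakrishnan et al. (2026). Chaudhury et al. (2026) and Wu et al. (2026) prove hardness for data pricing with budgets and with arbitrage constraints, respectively. Neither result concerns the choice of a trial set. Within Bayesian persuasion (Kamenica & Gentzkow, 2011), Guo & Deligkas (2013) and Dughmi et al. (2015) study the complexity of disclosing item attributes in auctions. Agrawal et al. (2026) study costless quality disclosure followed by pricing. They show that disclosing nothing loses a tight factor of 2 for valuations affine in quality.

Our reduction combines known tools. Amplifying a gap by taking a small family of linear combinations of equations appears in Håstad et al. (1993). Masking a secret with a random multiple of the error in an equation is a standard form of conditional disclosure (Gertner et al., 2000; Aiello et al., 2001). Releasing a message only to the holder of an exact cover is the idea behind the witness encryption scheme of Garg et al. (2013). Our contribution is to realize such masking with integer subset sums, under an explicit prior of polynomial support, in a way that gives the exact revenue threshold. No cryptographic assumption is used.

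## 2. Preliminaries

We use the heterogeneous model of Chen et al. (2022, Section 4), with the additive accuracy function of their hardness theorem. The seller holds a set $\mathcal D$ of $M\ge2$ features. Their quality vector $q\in\mathbb Z_{\ge0}^{\mathcal D}$ is drawn from a common prior $\mu$. Training on $\mathcal T\subseteq\mathcal D$ gives accuracy $q(\mathcal T)=\sum_{i\in\mathcal T}q_i$, which we call the *signal*. We write $f(q)=q(\mathcal D)$ for the *total*. Accuracy is measured in integer units and can be rescaled to $[0,1]$.

The learner's type $b\in[k]$ is independent of $q$ and has probability $\varphi(b)>0$. His valuation $u(r,b)\ge0$ for accuracy $r$ is non-decreasing in both arguments, and $u(0,b)=0$. The input lists the support of $\mu$, all probabilities, and the table of $u$ up to the largest total. Probabilities and values are rationals written in binary.

For a vector $v\in\mathbb R^k_{\ge0}$ of values, the best posted price earns

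$$P(v)=\max_{\tau\ge0}\ \tau\cdot\Pr_{b\sim\varphi}[v_b\ge\tau].$$

The learner pays only for the improvement over the free features. Hence sharing $\mathcal T$ and pricing optimally earns

$$\mathrm{Rev}(\mathcal T)=\sum_rP(g_r),\qquad g_r(b)=\sum_{q:\,q(\mathcal T)=r}\mu(q)\big(u(f(q),b)-u(r,b)\big). \tag{2}$$

This is objective (12) of Chen et al. (2022) with optimal prices, and it can be evaluated in polynomial time. The seller maximizes it subject to a cardinality constraint $|\mathcal T|\le T$. The instance is *unconstrained* if $T=M$. We write $\mathsf{OPT}$ for the maximum. An algorithm has *ratio* $\alpha$ if it always returns a feasible set of revenue at least $\alpha\cdot\mathsf{OPT}$.

It is useful to separate the economic parameters from the features.

**Definition 2.1 (Market.)** *A market consists of a type distribution $\varphi$, a distribution $\pi$ with full support on grades $y\in[K]$, and a table $U(y,b)\ge0$ that is non-decreasing in both arguments. We set $U(0,b)=0$. Its no-information and full-information revenues are*

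$$\mathsf{NI}=P\Big(\sum_y\pi(y)U(y,\cdot)\Big),\qquad \mathsf{FI}=\sum_y\pi(y)P\big(U(y,\cdot)\big).$$

*An instance with type distribution $\varphi$ realizes the market if each quality vector has a grade $y(q)$, distributed as $\pi$, such that $u(f(q),b)=U(y(q),b)$.*

Every instance realizes a market whose grades index its possible totals. We always have $\mathrm{Rev}(\emptyset)=\mathsf{NI}\le\mathsf{OPT}\le\mathsf{FI}$ (Lemma A.2).

## 3. Pricing Features of Arbitrary Quality

### 3.1. Tight Hardness of Approximation

The following is our main theorem.

**Theorem 3.1** *For every distribution $\varphi$ on $k\ge2$ types and every $\epsilon>0$, it is* NP*-hard to achieve ratio $\frac1{\Gamma(\varphi)}+\epsilon$ on instances with type distribution $\varphi$. This holds even for unconstrained instances with valuations in $\{0,1\}$. The reduction is deterministic, and its running time is also polynomial in $1/\epsilon$ and in the encoding length of $\varphi$.*

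**Corollary 3.2** *(i) For every $k\ge2$ and $\epsilon>0$, it is* NP*-hard to achieve ratio $\frac1k+\epsilon$ with $k$ types.*

*(ii) There is a constant $\gamma>0$ such that it is* NP*-hard to achieve ratio $\frac1k+\frac1{k^2}$ on instances with $k\ge\max\{4,L^{2\gamma}\}$, where $L$ is the input length. In particular, ratio $L^{-\gamma}$ is* NP*-hard.*

Both follow from a stronger statement: in any market, it is hard to tell at which end of the interval $[\mathsf{NI},\mathsf{FI}]$ the optimum lies. We reduce from the following NP-complete problem (Karp, 1972).

> EXACT COVER
>
> **Input:** nonempty sets $S_1,\dots,S_n\subseteq\{0,\dots,m-1\}$.
>
> **Question:** does some subcollection cover every element exactly once?

**Theorem 3.3** *Given a market, a number $\eta\in(0,1)$ and an* EXACT COVER *instance, one can construct an unconstrained instance realizing the market such that:*

- *if an exact cover exists, then $\mathsf{OPT}=\mathsf{FI}$;*
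- *otherwise, $\mathsf{OPT}\le\mathsf{NI}+\eta\,\mathsf{FI}$.*

*The construction takes time polynomial in $1/\eta$ and the length of its input.*

We describe the three steps of the argument here. The complete proofs are in Appendix B.

First, we turn EXACT COVER into equations with a large gap. A *$(p,d,\delta)$-system*, for a prime $p$, is a list $\mathcal E$ of equations

$$\sum_{j=1}^na_{e,j}x_j\equiv c_e\pmod p,\qquad e\in\mathcal E.$$

Each equation comes with a set $J_e$ of exactly $d$ variables outside which its coefficients vanish. The system is promised to fall in one of two cases. In the YES case, some $x\in\{0,1\}^n$ satisfies all equations. In the NO case, every $x\in\{0,1\}^n$ satisfies at most a $\delta$ fraction of them. Evaluating a polynomial at all points of $\mathbb F_p$ gives such a system with $\delta=m/p$.

Second, we use the system to mask the grade. Suppose $p\ge K$, and let $W$ be a positive integer. Independently draw $y\sim\pi$ and uniform $e\in\mathcal E$, $z\in\mathbb F_p$ and $w\in\{0,\dots,W-1\}$. Writing $[\cdot]_p$ for the residue in $\{0,\dots,p-1\}$, set

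$$q_j=[z\,a_{e,j}]_p\quad(1\le j\le n),\qquad q_0=[y-z\,c_e]_p+pw. \tag{3}$$

If the seller shares feature $0$ and the features selected by $x\in\{0,1\}^n$, the signal is congruent to

$$y+z\Big(\sum_ja_{e,j}x_j-c_e\Big)\pmod p. \tag{4}$$

This residue is $y$ when $x$ satisfies equation $e$, and is uniform otherwise. The seller sees an integer, so the quotient by $p$ could still leak the grade. The term $pw$ hides that quotient. One more feature carries the value of the data.

Third, we choose the market. Type $b$ values the data at 1 if the grade is at least $k+1-b$, and at 0 otherwise. We choose $\pi$ so that, without information, every cutoff type gives the same revenue. This makes $\mathsf{FI}/\mathsf{NI}=\Gamma(\varphi)$.

### 3.2. A Matching Approximation Algorithm

The matching bound refines Theorem 4.3 of Chen et al. (2022). It follows from the standard comparison of welfare with posted-price revenue.

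**Proposition 3.4** *Every instance satisfies $\mathrm{Rev}(\emptyset)\ge\mathsf{OPT}/\Gamma(\varphi)$.*

**Proof:** Let $\bar u_b=\mathbb E[u(f(q),b)]$, which is non-decreasing in $b$. Posting the price $\bar u_b$ shows that $\mathrm{Rev}(\emptyset)\ge Q_b\bar u_b$. Since $P(v)\le\sum_b\varphi(b)v_b$, every set $\mathcal T$ satisfies

$$\mathrm{Rev}(\mathcal T)\le\sum_b\varphi(b)\sum_rg_r(b)\le\sum_b\frac{\varphi(b)}{Q_b}\,Q_b\bar u_b\le\Gamma(\varphi)\,\mathrm{Rev}(\emptyset).\qquad\square$$

**Remark 3.1** *For $k$ equally likely types, the threshold is $1/(1+\frac12+\dots+\frac1k)$. Thus even two equally likely types have threshold $\frac23<\frac e{e+1}$. In general, $1-Q_{b+1}/Q_b\le\ln(Q_b/Q_{b+1})$ gives $\Gamma(\varphi)\le1+\ln(1/\varphi(k))$. Hardness close to $\frac1k$ therefore requires an exponentially rare top type.*

## 4. Pricing Features of Bounded Quality

In the instances above, one feature can change the accuracy by many units. We now assume that all qualities lie in $\{0,\dots,C\}$ for an integer $C\ge1$. Here the cardinality constraint makes a difference.

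### 4.1. Hardness with a Cardinality Constraint

**Theorem 4.1** *Fix a distribution $\varphi$ on $k\ge2$ types and $\epsilon>0$. With a cardinality constraint, it is* NP*-hard to achieve ratio $\frac1{\Gamma(\varphi)}+\epsilon$ even when all qualities are in $\{0,1\}$. Moreover, the totals can be bounded by a constant, and $u$ can be one fixed table with values in $\{0,1\}$, both depending only on $\varphi$ and $\epsilon$.*

We replace each feature in (3) by a block of binary features. The difficulty is that the seller can now share part of a block. To handle this, we encode a quality $c$ as a random set of $h+c$ ones in a block of size $2h$, for large $h$. Sharing at most half of the block then reveals almost nothing about $c$. Sharing more than half reveals approximately $c$ plus independent noise. So every trial is close to a noisy version of a trial made of whole blocks. The PCP theorem gives equations with constantly many variables, which keeps the support of the prior polynomial. The proof is in Appendix C.

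### 4.2. Approximation Algorithm without the Constraint

Let $\ell=\lceil\log_2M\rceil$. Identify the features with distinct elements of the field $\mathbb F_{2^\ell}$, represented as $\ell$-bit strings. For $j\in[\ell]$ and $\alpha,\beta\in\mathbb F_{2^\ell}$, define

$$\mathcal S_{j,\alpha,\beta}=\{i\in\mathcal D:\text{ the first $j$ bits of }\alpha i+\beta\text{ are zero}\}.$$

The algorithm evaluates (2) on $\emptyset$ and on all the sets $\mathcal D\setminus\mathcal S_{j,\alpha,\beta}$, and returns the best one. These $O(M^2\log M)$ candidates do not depend on $\mu$, $\varphi$ or $u$.

**Theorem 4.2** *On unconstrained instances with qualities in $\{0,\dots,C\}$, this algorithm earns at least $\mathsf{FI}/(3100\,C\lceil\log_2M\rceil)$. Its ratio is therefore $\Omega(1/(C\log M))$ for any number of types.*

For each total, consider how far the accuracy must fall before the posted-price revenue drops by a factor of 4. If the withheld features account for about this much accuracy, two things happen. The remainder keeps a constant fraction of its sales value, and the signal locates the total well enough to price it. Trying $\ell$ withholding rates covers all scales. The proof is in Appendix D.

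The gain over sharing nothing can be nearly linear in $M$. Take $k=M$, $Q_b=2^{1-b}$, and the market of Lemma B.3 with $u=U$. Represent grade $y$ by $y$ ones followed by zeros. Sharing nothing earns $2\,\mathsf{FI}/(M+1)$, whereas the algorithm earns $\Omega(\mathsf{FI}/\log M)$.

The dependence on $C$ is essentially optimal, even if a polynomial loss in $M$ is allowed (proof in Appendix E).

**Proposition 4.3** *For all constants $\epsilon\in(0,1)$ and $c\ge0$, it is* NP*-hard to achieve ratio $1/(C^{1-\epsilon}M^c)$ on unconstrained instances.*

## 5. Conclusions and Future Works

We determined the approximation threshold of pricing heterogeneous data via costly signaling for every type distribution. Unless $\mathsf P=\mathsf{NP}$, selling without a trial has the best worst-case ratio among efficient algorithms. A trial does give a much better guarantee when types are many, individual qualities are small, and any number of features may be shared. Two questions remain.

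- Do unconstrained instances with binary qualities admit a constant-factor approximation? We do not know whether the factor $\log M$ in Theorem 4.2 is necessary.
- Our hard priors are strongly correlated. What is the threshold when the feature qualities are independent?

## References

Agrawal, S., Feng, Y., and Tang, W. Simple and robust quality disclosure: The power of quantile partition. arXiv:2602.01066, 2026.

Aiello, W., Ishai, Y., and Reingold, O. Priced oblivious transfer: How to sell digital goods. In *EUROCRYPT*, 2001.

Ananthakrishnan, N., Fallah, A., and Jordan, M. I. Signaling in data markets via free samples. arXiv:2602.16919, 2026.

Arora, S. and Safra, S. Probabilistic checking of proofs: A new characterization of NP. *Journal of the ACM*, 45(1):70–122, 1998.

Arora, S., Lund, C., Motwani, R., Sudan, M., and Szegedy, M. Proof verification and the hardness of approximation problems. *Journal of the ACM*, 45(3):501–555, 1998.

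Chaudhury, B. R., Garg, J., Sharma, E., and Song, J. Revenue-optimal pricing for budget-constrained buyers in data markets. arXiv:2602.13897, 2026.

Chen, J., Li, M., and Xu, H. Selling data to a machine learner: Pricing via costly signaling. In *ICML*, PMLR 162:3336–3359, 2022.

Drakopoulos, K. and Makhdoumi, A. Providing data samples for free. *Management Science*, 2023.

Dughmi, S., Immorlica, N., O'Donnell, R., and Tan, L.-Y. Algorithmic signaling of features in auction design. In *SAGT*, 2015.

Garg, S., Gentry, C., Sahai, A., and Waters, B. Witness encryption and its applications. In *STOC*, 2013.

Gertner, Y., Ishai, Y., Kushilevitz, E., and Malkin, T. Protecting data privacy in private information retrieval schemes. *Journal of Computer and System Sciences*, 60(3):592–629, 2000.

Guo, M. and Deligkas, A. Revenue maximization via hiding item attributes. In *IJCAI*, 2013.

Håstad, J., Phillips, S., and Safra, S. A well-characterized approximation problem. *Information Processing Letters*, 47(6):301–305, 1993.

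Kamenica, E. and Gentzkow, M. Bayesian persuasion. *American Economic Review*, 101(6):2590–2615, 2011.

Karp, R. M. Reducibility among combinatorial problems. In *Complexity of Computer Computations*, pp. 85–103, 1972.

Wu, Y., Jin, Z., Fu, Y., Liu, J., and Ren, K. Arbitrage-free data pricing. arXiv:2606.10451, 2026.

## A. Preliminaries

The *distance* between two distributions always means total variation distance. Applying the same randomized map to both does not increase it.

**Observation A.1** *The function $P$ is coordinatewise monotone and positively homogeneous. If $v$ is non-decreasing, then $P(v)=\max_bQ_bv_b$. Hence $P$ is subadditive on non-decreasing vectors.*

For the formula, note that the price $v_b$ sells with probability at least $Q_b$, and a price whose lowest accepting type is $b$ earns at most $Q_bv_b$. The vectors $g_r$ in (2) need not be non-decreasing, so we never apply the formula to them directly.

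**Lemma A.2** *Suppose an instance realizes a market. Fix $\mathcal T$, and let $\nu_y$ be the law of $q(\mathcal T)$ given grade $y$.*

1. *If $\nu$ is a nonnegative measure of total mass $|\nu|$ and $\sum_r(\nu_y(r)-\nu(r))^+\le\eta$ for all $y$, then $\mathrm{Rev}(\mathcal T)\le|\nu|\,\mathsf{NI}+\eta\,\mathsf{FI}$.*
2. *We have $\mathrm{Rev}(\mathcal T)\le\mathsf{FI}$ and $\mathrm{Rev}(\emptyset)=\mathsf{NI}$.*
3. *If the signal determines the grade and $u(q(\mathcal T),\cdot)$ is always zero, then $\mathrm{Rev}(\mathcal T)=\mathsf{FI}$.*

**Proof:** Dropping the term $-u(r,b)$ in (2) gives, coordinatewise,

$$g_r\le\sum_y\pi(y)\nu_y(r)U(y,\cdot)\le\nu(r)\sum_y\pi(y)U(y,\cdot)+\sum_y\pi(y)(\nu_y(r)-\nu(r))^+U(y,\cdot).$$

Every vector on the right is non-decreasing. Applying Observation A.1 and summing over $r$ proves part 1. Taking $\nu=0$ and $\eta=1$ gives the inequality in part 2, and the equality follows from $u(0,\cdot)=0$. In part 3, a signal $r$ of grade $y$ has $g_r=\Pr[q(\mathcal T)=r]\,U(y,\cdot)$. Summing $P(g_r)$ gives $\mathsf{FI}$. $\square$

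## B. Omitted Proofs in Section 3.1

### B.1. Proof of Theorem 3.3

**Lemma B.1** *Given an* EXACT COVER *instance and a prime $p>n$, one can construct a $(p,n,m/p)$-system with $p$ equations in time polynomial in $n,m,p$. It is in the YES case if an exact cover exists, and in the NO case otherwise.*

**Proof:** Index the equations by $e\in\mathbb F_p$. With the convention $0^0=1$, let

$$a_{e,j}=\sum_{i\in S_j}e^i,\qquad c_e=\sum_{i=0}^{m-1}e^i.$$

For $x\in\{0,1\}^n$, let $N_i(x)$ be the number of selected sets that contain $i$. Then

$$\sum_ja_{e,j}x_j-c_e=\sum_{i=0}^{m-1}(N_i(x)-1)\,e^i.$$

If $x$ is an exact cover, this vanishes for all $e$. Otherwise some coefficient is a nonzero integer in $[-1,n-1]$, and so is nonzero modulo $p$. The polynomial then has fewer than $m$ roots in $\mathbb F_p$. $\square$

**Lemma B.2** *Draw $q_0,\dots,q_n$ by (3) from a $(p,d,\delta)$-system, and let $B=p(d+W)$. Then $\sum_{j=0}^nq_j<B$ always. Moreover:*

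1. *In the YES case, some $\mathcal R\subseteq\{0,\dots,n\}$ always satisfies $q(\mathcal R)\equiv y\pmod p$.*
2. *In the NO case, for every $\mathcal R\subseteq\{0,\dots,n\}$ there is a distribution $\sigma_{\mathcal R}$ such that, for every $y$, the law of $(e,q(\mathcal R))$ given $y$ is within distance $\delta+d/W$ of $\sigma_{\mathcal R}$.*

**Proof:** At most $d$ of $q_1,\dots,q_n$ are nonzero. The sum is thus at most $(d+1)(p-1)+p(W-1)<B$.

For part 1, take $\mathcal R=\{0\}\cup\{j:x_j=1\}$ for a solution $x$, and apply (4).

For part 2, suppose first that $0\notin\mathcal R$. Then $(e,q(\mathcal R))$ is a function of $(e,z)$, so its law does not depend on $y$.

Now suppose that $0\in\mathcal R$. Let $x$ be the indicator vector of $\mathcal R\setminus\{0\}$, and fix $y$. The integer $S=q(\mathcal R)-pw$ is determined by $(y,e,z)$ and lies in $[0,(d+1)p)$. Write $S=[S]_p+p\kappa$ with $0\le\kappa\le d$. Then

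$$q(\mathcal R)=[S]_p+p(w+\kappa).$$

Given $(e,z)$, the laws of $w+\kappa$ and $w$ are within distance $d/W$. Hence the law of $(e,q(\mathcal R))$ is within $d/W$ of the law of $(e,[S]_p+pw)$.

Condition on an equation $e$ that $x$ violates. By (4), $[S]_p$ is uniform, and it is independent of $w$. So $[S]_p+pw$ is uniform on $\{0,\dots,pW-1\}$. The other equations have total probability at most $\delta$. We may therefore take $\sigma_{\mathcal R}$ to be uniform on $\mathcal E\times\{0,\dots,pW-1\}$. $\square$

**Proof of Theorem 3.3.** Let $p$ be the smallest prime above $\max\{n,K,2m/\eta\}$. By Bertrand's postulate it has polynomial magnitude, so it can be found by trial division. Take the system of Lemma B.1, and let $W=\lceil2n/\eta\rceil$. Then $\delta+d/W\le\eta$.

The features are $\{0,1,\dots,n,*\}$. Draw $q_0,\dots,q_n$ by (3), and set

$$q_*=By,\qquad u(r,b)=U(\lfloor r/B\rfloor,b)\quad\text{for }0\le r<B(K+1).$$

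The valuation is non-decreasing in both arguments and vanishes for $r<B$. By Lemma B.2, $\lfloor f(q)/B\rfloor=y$, so the instance realizes the market. The prior is obtained by listing the $Kp^2W$ tuples $(y,e,z,w)$ and merging equal vectors. The construction therefore takes polynomial time.

Suppose an exact cover exists, and share the set $\mathcal R$ from Lemma B.2(1). Its signal is below $B$, so it has zero value. It also determines $y$, because $p\ge K$. Lemma A.2 gives $\mathsf{OPT}=\mathsf{FI}$.

Suppose no exact cover exists, and consider any $\mathcal T$. If $*\in\mathcal T$, then $\lfloor q(\mathcal T)/B\rfloor=y$, so every $g_r$ is zero and $\mathrm{Rev}(\mathcal T)=0$. If $*\notin\mathcal T$, Lemma B.2(2) places every $\nu_y$ within distance $\eta$ of one probability distribution. Lemma A.2(1) then gives $\mathrm{Rev}(\mathcal T)\le\mathsf{NI}+\eta\,\mathsf{FI}$. $\square$

### B.2. Proofs of Theorem 3.1 and Corollary 3.2

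**Lemma B.3** *Given $\varphi$, one can compute in polynomial time a market with $K=k$, values in $\{0,1\}$, and $\mathsf{FI}=\Gamma(\varphi)\,\mathsf{NI}>0$.*

**Proof:** Let $U(y,b)=\mathbf 1\{y+b\ge k+1\}$, and set

$$\pi(k)=Q_k,\qquad \pi(k+1-b)=\frac{Q_k}{Q_b}-\frac{Q_k}{Q_{b-1}}\quad(2\le b\le k).$$

These numbers are positive and telescope to $\Pr[y\ge k+1-b]=Q_k/Q_b$. In particular, they sum to 1. Type $b$ has expected value $Q_k/Q_b$, so $\mathsf{NI}=Q_k$ by Observation A.1. At grade $k+1-b$, exactly the types $b,\dots,k$ have value 1, and the best price earns $Q_b$. Therefore

$$\mathsf{FI}=Q_k+Q_k\sum_{b=2}^k\Big(1-\frac{Q_b}{Q_{b-1}}\Big)=Q_k\Big(1+\sum_{b=1}^{k-1}\frac{\varphi(b)}{Q_b}\Big)=Q_k\,\Gamma(\varphi).\qquad\square$$

**Proof of Theorem 3.1.** We may assume $\epsilon<1$. Apply Theorem 3.3 to this market with $\eta=\epsilon/2$. If an exact cover exists, an algorithm of ratio $1/\Gamma(\varphi)+\epsilon$ returns a set of revenue at least $(1/\Gamma(\varphi)+\epsilon)\mathsf{FI}$. Otherwise, every set has revenue at most $(1/\Gamma(\varphi)+\epsilon/2)\mathsf{FI}$. Evaluating the returned set decides EXACT COVER. $\square$

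**Proof of Corollary 3.2.** For an integer $t\ge2$, define $\varphi$ by $Q_b=t^{1-b}$. Then $\Gamma(\varphi)=k-(k-1)/t$. Part (i) follows from Theorem 3.1, applied with $\epsilon/2$ and a large enough $t$.

For part (ii), take $k=\max\{4,n+m\}$, $t=4k$ and $\epsilon=1/(2k^2)$. Then $\Gamma(\varphi)>k-\frac14$, so $1/\Gamma(\varphi)+\epsilon\le\frac1k+\frac1{k^2}$. The reduction runs in time $k^{O(1)}$. Hence $k\ge L^{2\gamma}$ for an absolute constant $\gamma>0$. Finally, $\frac1k+\frac1{k^2}\le k^{-1/2}\le L^{-\gamma}$. $\square$

## C. Proof of Theorem 4.1

We use the PCP theorem in the following form (Arora & Safra, 1998; Arora et al., 1998). There is a constant $\xi>0$ such that it is NP-hard to distinguish satisfiable 3-CNF formulas from those in which every assignment violates at least a $\xi$ fraction of the clauses.

**Lemma C.1** *For every $K$ and $\delta>0$ there are a prime $p\ge K$ and an integer $d$ such that it is* NP*-hard to distinguish the YES and NO cases of $(p,d,\delta)$-systems.*

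**Proof:** Write each literal as $x_j$ or $1-x_j$. Give clause $i$ two new Boolean variables $s_i,s_i'$. Let $R_i$ be the sum of its literals minus $s_i+s_i'+1$. Then $|R_i|\le3$ on Boolean inputs. The new variables can be set to make $R_i=0$ exactly when the clause is satisfied.

Choose an integer $\lambda\ge1$ with $(1-\xi)^\lambda\le\delta$, and a prime $p>\max\{K,4^\lambda\}$. For every sequence $(i_0,\dots,i_{\lambda-1})$ of clauses, include the equation

$$\sum_{t=0}^{\lambda-1}4^tR_{i_t}\equiv0\pmod p.$$

The left side has absolute value below $p$, so the equation holds only if the sum is zero as an integer. This forces every $R_{i_t}$ to be zero, since the first nonzero one would have to be divisible by 4.

A satisfiable formula thus gives the YES case. For a formula of the other kind, every assignment satisfies at most a $(1-\xi)^\lambda$ fraction of the equations. Each equation involves at most $d=5\lambda$ variables, and we pad $J_e$ with dummy variables to size exactly $d$. $\square$

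**Lemma C.2** *Let $\mathcal A$ be a set of at most $h$ positions in a block of size $2h$. Let $X_c$ be the size of its intersection with a uniformly random set of $h+c$ positions. For $0\le c\le h/2$, the laws of $X_c$ and $X_0$ are within distance $O(c\,h^{-1/3})$, with an absolute implied constant.*

**Proof:** It suffices to bound the distance between $X_c$ and $X_{c+1}$ by $O(h^{-1/3})$, for $c<h/2$ and large $h$. Put $a=|\mathcal A|$, $s=h+c$ and $\theta=1-a/(2h)\in[\frac12,1]$. We have

$$\Pr[X_c=i]=\binom ai\binom{2h-a}{s-i}\Big/\binom{2h}s.$$

This hypergeometric law has mean $(1-\theta)s$ and variance at most $h/4$. For $i=(1-\theta)s+t$ in its support,

$$\frac{\Pr[X_{c+1}=i]}{\Pr[X_c=i]}=\frac{2h-a-s+i}{s+1-i}\cdot\frac{s+1}{2h-s}=\frac{\theta(2h-s)+t}{\theta(2h-s)}\cdot\frac{\theta(s+1)}{\theta s+1-t}.$$

Both $\theta(2h-s)$ and $\theta s$ are at least $h/4$. So the ratio is $1\pm O(h^{-1/3})$ whenever $|t|\le h^{2/3}$. By Chebyshev's inequality, the other values of $i$ have total probability at most $h^{-1/3}/4$ under $X_c$. Summing $(\Pr[X_c=i]-\Pr[X_{c+1}=i])^+$ proves the bound. $\square$

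**Proof of Theorem 4.1.** Use the market of Lemma B.3, and let $\eta=\epsilon/2$. Take a system from Lemma C.1 with $\delta=\eta/4$. Set $W=\lceil4d/\eta\rceil$ and $B=p(d+W)$. Choose a multiple $h\ge2B$ of $p$ so large that the distance in Lemma C.2 is at most $\eta/(4(d+1))$ for all $c\le B$. Let $B'=(d+1)h+B$. All these numbers are constants. Finally, set

$$T=2h(n+1),\qquad G=\lceil4T/\eta\rceil.$$

*Construction.* The features form $n+1$ *blocks* of size $2h$, indexed by $0,\dots,n$, and $G$ *reserves* of size $B'K$. Draw $(y,e,z,w)$ and $q_0,\dots,q_n$ as in (3), and let $I_e=J_e\cup\{0\}$. Form a binary vector $\tilde q$ by the following independent choices.

- For each $j\in I_e$, put ones on a uniformly random set of $h+q_j$ positions of block $j$.
- Choose a reserve uniformly, and put ones on its first $B'y$ positions.

All other entries are zero. Let $u(r,b)=U(\lfloor r/B'\rfloor,b)$ for $0\le r<B'(K+1)$. The blocks contain fewer than $B'$ ones in total, so the instance realizes the market. The prior is generated by at most $K|\mathcal E|pWG\,2^{2h(d+1)}$ outcomes, so it can be listed in polynomial time.

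*YES case.* Share the whole blocks indexed by the set $\mathcal R$ of Lemma B.2(1). This uses at most $T$ features. The signal is below $B'$. Since $p$ divides $h$, it is congruent to $y$ modulo $p$. Lemma A.2 gives $\mathsf{OPT}=\mathsf{FI}$.

*NO case.* Fix $\mathcal T$ with $|\mathcal T|\le T$. Let $\mathcal R$ index the blocks of which $\mathcal T$ contains more than half. Let $\mathcal A_j$ be the unshared part of block $j$ if $j\in\mathcal R$, and its shared part otherwise. In both cases $|\mathcal A_j|\le h$. Write $X^{(j)}_c$ for the variable of Lemma C.2 associated with $\mathcal A_j$, taken independently across blocks.

Condition on $(y,e,z,w)$. The chosen reserve meets $\mathcal T$ with probability at most $T/G\le\eta/4$. A block $j\in I_e$ contributes $h+q_j-X^{(j)}_{q_j}$ to the signal if $j\in\mathcal R$, and $X^{(j)}_{q_j}$ otherwise. Replacing each $X^{(j)}_{q_j}$ by $X^{(j)}_0$ changes the law by at most $\eta/4$ in total. Since $q_j=0$ outside $I_e$, the signal is within distance $\eta/2$ of $q(\mathcal R)+Z$, where

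$$Z=\sum_{j\in I_e\cap\mathcal R}\big(h-X_0^{(j)}\big)+\sum_{j\in I_e\setminus\mathcal R}X_0^{(j)}.$$

The conditional law of $Z$ depends only on $e$. So $q(\mathcal R)+Z$ is obtained from $(e,q(\mathcal R))$ by a randomized map that does not depend on $y$. By Lemma B.2(2), its law given $y$ is within $\delta+d/W\le\eta/2$ of one fixed distribution. Every $\nu_y$ is then within $\eta$ of that distribution, and Lemma A.2(1) gives

$$\mathsf{OPT}\le\mathsf{NI}+\eta\,\mathsf{FI}=\Big(\frac1{\Gamma(\varphi)}+\frac\epsilon2\Big)\mathsf{FI}.$$

An algorithm of ratio $1/\Gamma(\varphi)+\epsilon$ would distinguish the two cases. $\square$

## D. Proof of Theorem 4.2

Let $A(r)=P(u(r,\cdot))$. This function is non-decreasing, and $A(0)=0$. Define the *weight* of a set $\mathcal Q$ of quality vectors by

$$\mathrm{wt}(\mathcal Q)=\sum_{q\in\mathcal Q}\mu(q)A(f(q)).$$

The total weight is $\mathsf{FI}$. Every quality vector contributes nonnegatively to $g_r$, so we may discard vectors when bounding revenue from below. We discard those with $A(f(q))=0$.

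For a total $t$ with $A(t)>0$, let $\Delta(t)$ be the least positive integer such that $A(t-\Delta(t))\le A(t)/4$. It exists and is at most $t$. For integers $t_0$, minimality gives

$$t-\Delta(t)<t_0\le t\quad\Longrightarrow\quad A(t_0)>A(t)/4. \tag{5}$$

**Lemma D.1** *Fix a shared set. Let $\mathcal Q$ be a nonempty set of quality vectors with the same signal $r$, and let $t_0$ be their smallest total. If every total $t$ in $\mathcal Q$ satisfies $r\le t-\Delta(t)<t_0$, then $P(g_r)\ge\mathrm{wt}(\mathcal Q)/16$.*

**Proof:** The hypothesis for $t=t_0$ gives $A(r)\le A(t_0)/4$. By Observation A.1, there is a type $b$ such that $v=u(t_0,b)$ satisfies $Q_bv=A(t_0)$. Posting the price $v/2$ against the values $u(r,\cdot)$ shows that

$$\Pr_{b'}[u(r,b')\ge v/2]\le 2A(r)/v\le Q_b/2.$$

All types $b'\ge b$ have $u(t_0,b')\ge v$. So with probability at least $Q_b/2$, we have $u(t_0,b')-u(r,b')\ge v/2$. Hence

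$$P\big(u(t_0,\cdot)-u(r,\cdot)\big)\ge A(t_0)/4.$$

Since $g_r\ge\mu(\mathcal Q)\,(u(t_0,\cdot)-u(r,\cdot))$, we get $P(g_r)\ge\mu(\mathcal Q)A(t_0)/4$. By (5), this is at least $\mathrm{wt}(\mathcal Q)/16$. $\square$

**Proof of Theorem 4.2.** Let $\mathsf{ALG}$ be the algorithm's revenue. For any nonempty set $\mathcal Q$ with smallest total $t_0$, monotonicity of $P$ gives

$$\mathsf{ALG}\ge\mathrm{Rev}(\emptyset)\ge\mu(\mathcal Q)A(t_0). \tag{6}$$

We divide the quality vectors into three cases according to their total $t\le CM$.

*Case 1: $t<16C$.* Apply (6) to each total separately. These vectors have weight at most $16C\cdot\mathsf{ALG}$.

*Case 2: $t\ge16C$ and $\Delta(t)>t/4$.* Group the totals into the intervals $[16C(4/3)^i,\,16C(4/3)^{i+1})$. At most $3\ell$ intervals are needed. Within a group, the smallest total satisfies $t_0>3t/4>t-\Delta(t)$. By (5) and (6), each group has weight at most $4\,\mathsf{ALG}$. This case has weight at most $12\ell\cdot\mathsf{ALG}$.

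*Case 3: $t\ge4D(t)$, where $D(t)=\max\{\Delta(t),4C\}$.* There is a unique integer $j\ge1$ with

$$2D(t)\le2^{-j}t<4D(t). \tag{7}$$

It satisfies $2^j\le CM/(8C)$, so $j\le\ell$. Let $\mathcal Q_j$ be the set of vectors assigned to $j$.

Fix $j$ and put $\rho=2^{-j}$. Choose $\alpha,\beta$ uniformly and withhold $\mathcal S=\mathcal S_{j,\alpha,\beta}$. Each feature is withheld with probability $\rho$, and these events are pairwise independent. For $q\in\mathcal Q_j$ with total $t$, the withheld quality $q(\mathcal S)$ therefore has mean $\rho t$ and variance at most $\rho Ct$. Call $q$ *good* if

$$\rho t/2\le q(\mathcal S)\le3\rho t/2.$$

By Chebyshev's inequality and (7), $q$ fails to be good with probability at most $4C/(\rho t)\le\frac12$. We can thus fix $\alpha,\beta$ so that the good vectors have weight at least $\mathrm{wt}(\mathcal Q_j)/2$.

Consider a good vector with total $t$ and signal $r=t-q(\mathcal S)$. Since $\rho\le\frac12$, we have $r\ge t/4>0$. Together with (7), this gives

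$$r\le t-\Delta(t),\qquad r<t\le r+6\rho r,\qquad \Delta(t)\ge\frac{D(t)}{4C}>\frac{\rho r}{16C}.$$

For each signal $r>0$, divide $(r,r+6\rho r]$ into $96C$ intervals of length $\rho r/(16C)$. The good vectors with signal $r$ and total in any one of these intervals satisfy the hypothesis of Lemma D.1. Applying the lemma to the heaviest interval gives

$$P(g_r)\ge\frac{\mathrm{wt}(\text{good vectors with signal }r)}{16\cdot96\,C}.$$

Summing over $r$ yields $\mathsf{ALG}\ge\mathrm{wt}(\mathcal Q_j)/(3072\,C)$.

Adding the three cases, we obtain

$$\mathsf{FI}\le(16C+12\ell+3072\,C\ell)\,\mathsf{ALG}\le3100\,C\ell\cdot\mathsf{ALG}.\qquad\square$$

## E. Proof of Proposition 4.3

Given an EXACT COVER instance, choose a prime $p>n$ of polynomial magnitude such that

$$p^\epsilon>(2n+m+6)(n+2)^{1+c}. \tag{8}$$

Use the market of Lemma B.3 with $k=K=p$ and $Q_b=2^{1-b}$. Then $\Gamma(\varphi)=(p+1)/2$, so $\mathsf{NI}\le2\,\mathsf{FI}/p$.

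Draw $q_0,\dots,q_n$ by (3), using the system of Lemma B.1 and $W=1$. Let $B=(n+1)p$, and this time set

$$q_*=B+y-\sum_{j=0}^nq_j,\qquad u(r,b)=U(\max\{r-B,0\},b).$$

The total is $B+y$, so the instance realizes the market. It has $M=n+2$ features, and all qualities and signals lie in $\{0,\dots,C\}$ with $C=(n+2)p$. If an exact cover exists, Lemmas B.2(1) and A.2 give $\mathsf{OPT}=\mathsf{FI}$ as before.

Suppose no exact cover exists. The sets $\emptyset$ and $\mathcal D$ earn $\mathsf{NI}$ and $0$, respectively. For any other $\mathcal T$, let $\mathcal R$ be whichever of $\mathcal T$ and $\mathcal D\setminus\mathcal T$ does not contain $*$. Then $\mathcal R$ is nonempty, and the signal is $q(\mathcal R)$ or $B+y-q(\mathcal R)$, accordingly. If $(x_0,x)$ is the indicator vector of $\mathcal R$, then

$$q(\mathcal R)\equiv x_0y+zF(e)\pmod p,\qquad F(e)=\sum_{i=0}^{m-1}(N_i(x)-x_0)\,e^i.$$

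The polynomial $F$ is nonzero over $\mathbb F_p$. For $x_0=1$, this holds because $x$ is not an exact cover. For $x_0=0$, it holds because $x$ selects at least one nonempty set and $N_i(x)\le n<p$.

Given $y$ and any $e$ with $F(e)\ne0$, the signal is uniform modulo $p$. It therefore takes each value with probability at most $1/p$. The roots of $F$ have total probability at most $m/p$. Hence $\sum_r(\nu_y(r)-1/p)^+\le m/p$ for every $y$.

Apply Lemma A.2(1) with the measure that gives mass $1/p$ to each of $0,\dots,C$. Its total mass is at most $n+3$. Using (8), we conclude that

$$\mathsf{OPT}\le(n+3)\,\mathsf{NI}+\frac mp\,\mathsf{FI}\le\frac{2n+m+6}p\,\mathsf{FI}<\frac{\mathsf{FI}}{C^{1-\epsilon}M^c}.$$

An algorithm with the stated ratio would therefore decide EXACT COVER. $\square$
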